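\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}[1]{\Pr\left\{#1\right\}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\hs}{\hat{s}}
\newcommand{\hS}{\hat{S}}

\begin{document}

\title{The Exact Price of Source Channel Separation\\ over General Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\subsection*{\centering Abstract}
\textit{Elkayam and Feder showed that a general channel which delivers a sphere packing optimal source with maximum distortion $d$ has capacity at least $R(d)$. For average distortion their theorem also needs the strong converse property. We drop both assumptions and determine how much separation can lose. Take any source with distortion in $[0,1]$ (a weaker normalization suffices) and any channel with finite alphabets. If a joint scheme has average distortion $d<1$, then a source code and a single-rate channel code, helped by $O(\log n)$ noiseless bits, asymptotically attain the distortion $y$ that solves $y+(1-y)\ln(1-y)=d$. This is the exact worst case over channels for every source whose distortion rate function falls continuously from one to zero. For one sphere packing optimal source it stays exact even with layered codes. Under squared error layering does better. We find its worst case explicitly for the memoryless Gaussian source, and show that it is asymptotic to $d\ln(1/d)$, as $d\to0$, for every stationary ergodic source with zero mean, unit variance and finite differential entropy rate. For these sources we prove a separation theorem that uses the whole distortion spectrum and not only its upper end.}

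\section{Introduction}

Shannon's separation theorem \cite{shannon} says that for a memoryless source and channel nothing is lost by compressing first and then sending the bits reliably. Vembu, Verd\'u and Steinberg \cite{vvs} examined the lossless problem for general sources and channels. In the lossy problem, Agarwal, Mitter and Sahai showed that a general channel which delivers a memoryless source with maximum distortion $d$ supports all rates below $R(d)$ \cite{ams}, and they also treated $\psi$-mixing sources \cite{ams2}.

Elkayam and Feder \cite{ef} proved this statement by information spectrum methods for all \emph{sphere packing optimal} (SPO) sources. These are the sources for which, outside a set of vanishing probability, every sphere of radius $d$ has probability at most $2^{-nR(d)+o(n)}$. They obtained the same conclusion for the \textbf{average distortion} when the channel has the strong converse property of \cite{vh}, and left the other channels as an open problem.

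For those channels Joint Source-Channel Coding (JSCC) can be strictly better than separation \cite{lge}, since its distortion follows the quality of the channel. The usual digital remedy is to send a successive refinement code \cite{ec} with a layered channel code \cite{vs}. This design has been optimized for a given Gaussian fading channel \cite{tssd,ngge}. The question left by \cite{ef} is what separation can guarantee when we know only that some joint scheme has average distortion $d$.

The closest results concern memoryless broadcast channels. Following Avestimehr, Caire and Tse \cite{act}, Tian, Diggavi and Shamai \cite{tds} showed that for a Gaussian source and $K$ receivers, separation is within a factor $K$ of the optimal distortions. For infinitely many receivers their factor depends on the smallest distortion. Related comparisons are in \cite{kc,mf}, and a worst case over fading laws was studied for the expected capacity in \cite{ylst}. The reductions in \cite{act,tds} code over many independent copies of the joint scheme. A general channel offers a single block, it has no list of states, and the distortion may depend on the source word in any way.

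In this paper we compute the guarantee. Normalize the distortion of a fixed reference word to at most one, and let $\Phi_1(d)$ and $\Phi_\infty(d)$ be the worst distortions, over all such channels, of the best single-rate and the best layered separated system. Bits of zero rate are not counted, as in the statement $C\ge R(d)$. Let $\Psi$ be the inverse of $y\mapsto y+(1-y)\ln(1-y)$. We first prove a lemma that contains both separation theorems of \cite{ef} and needs neither SPO nor the strong converse. It gives $\Phi_1\le\Psi$ for every source that satisfies the growth condition \eqref{eq:norm} below (Theorem \ref{th:gen}). Equality holds whenever the distortion rate function falls continuously from one to zero, and there is an SPO source with $\Phi_\infty=\Psi$ (Theorem \ref{th:tight}).

We then turn to squared error and stationary ergodic sources of zero mean, unit variance and finite differential entropy rate. Theorem \ref{th:spec} converts the whole distribution of the distortion into a layered channel code, under a condition that is sharp for the memoryless Gaussian source. Theorem \ref{th:gauss} gives $\Phi_\infty$ exactly for that source, and Theorem \ref{th:erg} shows that $\Phi_\infty(d)\sim d\ln(1/d)$ for the whole class. In comparison, $\Psi(d)\sim\sqrt{2d}$. We do not determine $\Phi_\infty$ for discrete memoryless sources.

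\section{Preliminaries}

\subsection{Notation}
Logarithms are to the base 2, and $\ln$ is the natural logarithm. The blocklength $n$ is usually suppressed. We write $a^+=\max(a,0)$ and $h(\cdot)$ for differential entropy. The symbol $Z$ denotes a standard Gaussian vector in $\mathbb{R}^n$, independent of everything else, and $g_t$ is the density of $\sqrt t Z$. A term $o_P(1)$ tends to zero in probability.

\subsection{Definitions}

\begin{definition}[Source]
A source is a sequence of random variables $S=S_n$ on arbitrary alphabets, with distortion measures $d_n(s,\hs)\ge0$. We assume that there are reference words $\hs_0$ and a constant $c$ such that
\begin{equation}\label{eq:norm}
\E\, d_n(S,\hs_0)\le1,\qquad d_n(s,\hs)\le c\,\big(1+d_n(s,\hs_0)\big)\quad\text{for all }n,s,\hs .
\end{equation}
Every distortion measure with values in $[0,1]$ qualifies. The source is \textbf{regular} if, for each $R\ge0$, the least average distortion of a code with $\lfloor nR\rfloor$ bits converges to a limit $\sD(R)$, where $\sD$ is continuous, $\sD(0)=1$ and $\sD(\infty)=0$.
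\end{definition}

The memoryless Gaussian source of unit variance is regular. So is, after scaling, every nonconstant discrete memoryless source with Hamming distortion.

\begin{definition}[Channel, JSCC scheme]
A channel is an arbitrary sequence of transition matrices $W(y|x)$ between finite alphabets $\mathcal X_n$ and $\mathcal Y_n$. A JSCC scheme maps $S$ to an input $X$, and the output $Y$ to a reproduction $\hS$. We put $D=d_n(S,\hS)$ and $d_{avg}=\limsup_n\E D$.
\end{definition}

\begin{definition}[Separated system]
A separated system has two parts.
\begin{itemize}
\item The \textbf{source code} maps $S$ to a string of $m$ bits and a header of $o(n)$ bits. The header reaches the source decoder directly. For each $\ell\le m$, the decoder maps the header and the first $\ell$ bits to a reproduction, with average distortion $\Delta_\ell$.
\item The \textbf{channel code} maps a uniform message $B\in\{0,1\}^m$ to an input. Its decoder outputs a string of at most $m$ bits, and an error occurs if this string is not a prefix of $B$. We let $L$ be the length of the output if there is no error, and $L=0$ otherwise. The code is \textbf{reliable} if the error probability tends to zero. It is \textbf{single-rate} if the output always has length $0$ or $m$. A \textbf{layered} code has no such restriction.
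\end{itemize}
The parts are joined by adding a shared uniform string to the source string modulo 2, and removing it at the receiver.
\end{definition}

The shared string ensures that the channel code sees pure bits: $B$, $L$ and the error event are independent of $S$. By \eqref{eq:norm}, the average distortion of the system therefore satisfies
\begin{equation}\label{eq:sys}
\big|\,\text{average distortion}-\E\Delta_L\,\big|\le 2c\PR{\text{error}} .
\end{equation}

\begin{definition}[Price of separation]
Fix the source. For each channel, take the infimum of the limit superior of the average distortion over separated systems with a reliable single-rate channel code. The supremum of this number, over the channels that have a JSCC scheme with $d_{avg}\le d$, is $\Phi_1(d)$. The function $\Phi_\infty(d)\le\Phi_1(d)$ is defined in the same way with layered codes.
\end{definition}

\subsection{Information Spectrum of a Real Source}

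\begin{definition}[Real source]
A real source is a block $S\in\mathbb R^n$ of a stationary ergodic process with zero mean, unit variance and finite differential entropy rate. The distortion is $\|s-\hs\|^2/n$, and the reproductions lie in the ball $\|\hs\|^2\le2n$. We write
$$\cN(t)=\lim_{n\to\infty}\frac{4^{h(S+\sqrt tZ)/n}}{2\pi e},\qquad P=\cN(0)\in(0,1],$$
and, for $t>0$, $p_t$ for the density of $S+\sqrt tZ$.
\end{definition}

Condition \eqref{eq:norm} holds with $\hs_0=0$ and $c=4$. Since $\|S\|^2/n\to1$ in $L^1$, all distortions are uniformly integrable. The ball is no restriction, because projecting onto it raises an average distortion by at most $o(1)$. For the memoryless Gaussian source $\cN(t)=1+t$. We use three standard facts.
\begin{itemize}
\item[(F1)] For $t>0$, $-\frac1n\log p_t(S+\sqrt tZ)\to\frac12\log(2\pi e\cN(t))$ in $L^1$. Almost sure convergence is Barron's ergodic theorem for densities \cite{barron}, applied to the stationary ergodic process $S+\sqrt tZ$. The variables are bounded below and their means converge, which gives $L^1$ convergence.
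\item[(F2)] $\cN$ is nondecreasing, $\cN(t)\ge P+t$, and $\cN(t)\to P$ as $t\to0$. The inequality is the entropy power inequality. The limit holds because an entropy rate is the infimum of the normalized block entropies, each of which is upper semicontinuous at $t=0$.
\item[(F3)] Every code with $\ell$ bits has average distortion at least $P\,4^{-\ell/n}$ (the Shannon lower bound).
\end{itemize}

Given $t_1>\dots>t_K>0$, form a Markov chain $S-U_K-\dots-U_1$ by adding independent Gaussian noises, so that $U_k$ has the law of $S+\sqrt{t_k}Z$. Let $U_0$ be constant, and let $p(u|u')$ be the density of $U_k$ given $U_{k-1}=u'$. For $x\ge0$ define
$$ i_{x,k}(u,v)=\frac1n\log\frac{g_{x+t_k}(u-v)}{p_{t_k}(u)},\qquad i_{x,0}=0,\qquad \Lambda_{x,k}(u,u',v)=i_{x,k}(u,v)-i_{x,k-1}(u',v).$$
By Bayes' rule,
\begin{equation}\label{eq:dens}
p(u|u')\,2^{n\Lambda_{x,k}(u,u',v)}=\frac{g_{x+t_k}(u-v)\,g_{t_{k-1}-t_k}(u'-u)}{g_{x+t_{k-1}}(u'-v)},
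\end{equation}
where for $k=1$ the right side is $g_{x+t_1}(u-v)$. This is a probability density in $u$. For $x=0$ it is the density of $U_k$ given $U_{k-1}=u'$ and $S=v$.

A \textbf{random tree} with parameters $m_1,\dots,m_K$ has root label $U_0$. A node at depth $k-1$ with label $u'$ has $2^{m_k}$ children, labeled independently according to $p(\cdot|u')$.

We also need rejection sampling in the following form.

\begin{lemma}\label{lem:rej}
Let $\mu\ll\nu$ be probability measures, $\lambda>0$, $A=\{d\mu/d\nu\le\lambda\}$ and $a=\mu(A)$. There is a randomized rule for selecting one of $M$ independent samples of $\nu$ that fails with probability $(1-a/\lambda)^M$, and otherwise returns a sample with law $\mu(\cdot|A)$.
\end{lemma}
\begin{proof}
Accept each sample with probability $\lambda^{-1}1_A\,d\mu/d\nu$, and select the first one accepted.
\end{proof}

\section{Joint Source Channel Lemma}

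For SPO sources, \cite{ef} bounds the distortion by the information spectrum of the channel. The next lemma plays this role for an arbitrary source. Its ingredient for a single index $i$ is the known duality between simulating a channel with error $\epsilon$ and coding over it with error $1-\epsilon$ \cite{crbt}. We use it at all error levels together, to split the channel exactly.

\begin{lemma}[Decomposition]\label{lem:dec}
Fix $n$, a JSCC scheme, an integer $b\ge1$ and $J=2^b$. There are integers $m_1,\dots,m_J\ge0$ and numbers $d_1,\dots,d_J\ge0$ with $\frac1J\sum_id_i=\E D$ such that for every $i$:
\begin{itemize}
\item[(a)] the source has a code of $m_i+5b+3$ bits with average distortion at most $d_i+1/J$;
\item[(b)] the channel has a single-rate code of $m_i$ bits with $\PR{L=m_i}\ge1-(i+1)/J$ and error probability at most $2/J$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\lambda\ge0$ let
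$$\theta(\lambda)=\min_Q\max_x\sum_y\big(W(y|x)-\lambda Q(y)\big)^+ ,$$
where $Q$ ranges over output distributions. This function is continuous and nonincreasing, with $\theta(0)=1$ and $\theta(|\mathcal Y_n|)=0$. Choose $0<\lambda_1<\dots<\lambda_J$ with $\theta(\lambda_i)=1-i/J$, and minimizers $Q_i$. Put $m_i=\lfloor\log(\lambda_i/2J^2)\rfloor^+$.

\emph{Channel codes.} If $m_i=0$, (b) is trivial. Otherwise $2^{m_i}\le\lambda_i/2J^2$. The sum defining $\theta$, averaged over an input law $p_X$, is linear in $p_X$ and convex in $Q$. By the minimax theorem, some $p_X$ makes it at least $\theta(\lambda_i)$ for every $Q$. Taking $Q=p_Y$ gives
$$\PR{W(Y|X)>\lambda_ip_Y(Y)}\ge1-i/J .$$
Draw $2^{m_i}$ independent codewords from $p_X$. Decode to the unique codeword $x$ with $W(y|x)>\lambda_ip_Y(y)$, and output the empty string if there is no unique one. A wrong codeword passes the test with probability at most $1/\lambda_i$. So the mean error probability is at most $1/2J^2$, and the mean success probability is at least $1-i/J-1/2J^2$. Hence some code has
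$$\PR{L=m_i}-J\PR{\text{error}}\ge1-\frac iJ-\frac{J+1}{2J^2}\ge1-\frac{i+1}J .$$
The right side is at least $-1/J$, so both claims of (b) follow.

\emph{Splitting.} Let $\mu_i=\sum_{l\le i}\lambda_lQ_l$ and $H_i(y|x)=\min\{W(y|x),\mu_i(y)\}$. The $H_i$ increase with $i$, and $\sum_yH_i(y|x)\ge i/J$ for every $x$. Start from $V_0=0$, and let $V_i(\cdot|x)$ be a convex combination of $V_{i-1}(\cdot|x)$ and $H_i(\cdot|x)$ of total mass $i/J$. By induction $V_{i-1}\le V_i\le H_i$, and $V_J=W$. Therefore $W_i=J(V_i-V_{i-1})$ is a channel and $W=\frac1J\sum_iW_i$. Let $d_i$ be the average distortion of the given scheme over $W_i$. Then $\frac1J\sum_id_i=\E D$.

\emph{Source codes.} Let $\bar Q_i$ be $\mu_i$ normalized. The mass of $\mu_i$ is at most $J\lambda_i$, and $\lambda_i\le4J^22^{m_i}$. Thus
$$W_i(y|x)\le\lambda\bar Q_i(y)\quad\text{for all }x,y,\qquad \lambda=4J^42^{m_i}.$$
Draw $J\lambda=2^{m_i+5b+2}$ samples of $\bar Q_i$. The source encoder computes the input $x$ of the scheme and applies Lemma \ref{lem:rej} with target $W_i(\cdot|x)$. The source decoder applies the decoder of the scheme to the selected sample, and outputs $\hs_0$ on failure. The failure probability does not depend on $S$ and is at most $e^{-J}\le1/J$. So the mean distortion is at most $d_i+1/J$, and some realization of the randomness does as well.
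\end{proof}

\begin{remark}
Both separation theorems of \cite{ef} follow. Suppose that $\PR{D>x}\to0$. Apply the lemma to the distortion $1\{d_n>x\}$, with $J\to\infty$ so slowly that $J\le n$ and $J\PR{D>x}\to0$. Then $d_1\to0$, so for an SPO source (a) forces $m_1\ge nR(x)-o(n)$, and (b) gives $C\ge R(x)$. Suppose instead that the channel has the strong converse property. For fixed $J\ge4$, (b) gives $m_i\le nC+o(n)$ for all $i\le J-2$, and one of these $i$ has $d_i\le J\,\E D/(J-2)$. Letting $J$ grow slowly, we compress the source at rate $C$ with average distortion $d_{avg}$.
\end{remark}

\section{Source Channel Separation Theorems (General Source)}

The function $\psi(y)=y+(1-y)\ln(1-y)=y^2/2+y^3/6+\cdots$ increases from $\psi(0)=0$ to $\psi(1)=1$. Let $\Psi$ be its inverse, with $\Psi(d)=1$ for $d\ge1$.

\subsection{Average distortion without the strong converse}

\begin{theorem}[Separation, general source and channel]\label{th:gen}
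Let the source satisfy \eqref{eq:norm}. For every channel, JSCC scheme, blocklength and integer $b\ge1$, there is a single-rate separated system with a header of $5b+3$ bits, error probability at most $2^{1-b}$, and average distortion at most
$$\Psi\big(\E D+2^{1-b}\big)+(4c+1)2^{-b}.$$
Consequently $\Phi_1(d)\le\Psi(d)\le\sqrt{2d}$.
\end{theorem}

\begin{proof}
Join the $i$th pair of codes of Lemma \ref{lem:dec}, placing $5b+3$ source bits in the header and using $\hs_0$ when $L<m_i$. Let $\pi_i=\PR{L=m_i}$. By \eqref{eq:sys}, the distortion is at most $1-\pi_i(1-d_i)+(4c+1)/J$. Always reproducing $\hs_0$ gives distortion at most $1$. So some system has distortion at most $1-q+(4c+1)/J$, where $q=\max_i\pi_i(1-d_i)^+$.

For $i\le J-2$ we have $1-d_i\le q/\pi_i\le qJ/(J-i-1)$, and always $1-d_i\le1$. Averaging over $i$,
$$1-\E D\le\frac2J+\frac1J\sum_{l=1}^{J-2}\min\Big\{1,\frac{qJ}l\Big\}\le\frac2J+\int_0^1\min\Big\{1,\frac qu\Big\}du=\frac2J+q-q\ln q .$$
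This says that $\psi(1-q)\le\E D+2/J$, which proves the bound. For the last claim take $b=\lceil\log n\rceil$ and note that $\psi(y)\ge y^2/2$.
\end{proof}

\begin{remark}
For a regular source the header can be dropped in the limit. The convergence to $\sD$ is uniform by monotonicity and continuity, so the best code with $m_i$ bits is within $o(1)$ of the best code with $m_i+o(n)$ bits.
\end{remark}

\subsection{Tightness}

Fix $0<y<1$, and let $T$ have the distribution function $\PR{T\le t}=(1-y)/(1-t)$ on $[0,y]$. Then
\begin{equation}\label{eq:T}
\E T=\psi(y),\qquad(1-t)\PR{T\le t}\le1-y\quad\text{for all }t\le1 .
\end{equation}
The law of $1-T$ is the truncated equal revenue law, familiar from pricing a good when only its mean value is known \cite{km}.

\begin{theorem}[The bound is exact]\label{th:tight}
Let $0<d<1$.
\begin{itemize}
\item[(a)] Every regular source has $\Phi_1(d)=\Psi(d)$.
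\item[(b)] There is an SPO source with distortion in $[0,1]$ for which $\Phi_\infty(d)=\Psi(d)$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (b) is proved in Appendix \ref{app:hash}. For (a), take $0<y<\Psi(d)$ and $0<\epsilon<\min\{1-y,\,d-\psi(y)\}$. Let $T'$ be the least multiple of $\epsilon$ that exceeds $T$. For each of its finitely many values $t$, choose $R_t$ with $\sD(R_t)=t$. The channel input is a list of strings $x_t$ of $\lfloor nR_t\rfloor$ bits, and the output is $(T',x_{T'})$. Filling each string with an optimal source code gives $d_{avg}\le\E T'\le d$.

Consider a reliable single-rate system, and pass to a subsequence on which $m/n\to R\in[0,\infty]$. In a state with $R_t<R$, the message is decoded with vanishing probability. In a state with $R_t\ge R$ we have $T\le t\le\sD(R)$. Hence $\PR{L=m}\le\PR{T\le\sD(R)}+o(1)$. By continuity of $\sD$, even with the header, $\Delta_m\ge\sD(R)-o(1)$ and $\Delta_0\ge1-o(1)$. By \eqref{eq:T},
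$$\E\Delta_L\ge1-(1-\sD(R))\PR{T\le\sD(R)}-o(1)\ge y-o(1).$$
Thus $\Phi_1(d)\ge y$. Let $y\uparrow\Psi(d)$ and use Theorem \ref{th:gen}.
\end{proof}

\section{The Layered Case}

Throughout this section the source is a real source. The channel remains general.

\subsection{The distortion spectrum}

The lower bounds come from uncoded transmission over a Gaussian channel with a random noise level.

\begin{lemma}[Layered converse]\label{lem:conv}
Let $N_1>\dots>N_J>N_{J+1}=0$, and let $N=N_j$ with probability $\pi_j$, $1\le j\le J$. There are a channel and a JSCC scheme such that $D$ converges in law to $N/(1+N)$, $\E D\to\E\frac N{1+N}$, and every sequence of channel codes satisfies
$$\liminf_{n\to\infty}\E\,4^{-L/n}\ge\frac1{\cN(N_1)}\Big(\sum_{j=1}^J\sqrt{\pi_j(N_j-N_{j+1})}\Big)^2 .$$
\end{lemma}
\begin{proof}
See Appendix \ref{app:conv}.
\end{proof}

\begin{theorem}[Separation, distortion spectrum]\label{th:spec}
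Let $P>x_1>\dots>x_K>0$ and $0=r_0\le r_1\le\dots\le r_K$, and put
$$\kappa=\sum_{k=1}^K\big(4^{r_k}-4^{r_{k-1}}\big)\frac{x_k}{P-x_k}.$$
\begin{itemize}
\item[(a)] If $\kappa<1$, then for every channel and JSCC scheme there is a reliable layered channel code with
\begin{equation}\label{eq:spec}
\PR{L\ge nr_k}\ge\PR{D\le x_k}-o(1),\qquad k=1,\dots,K.
\end{equation}
\item[(b)] If $\kappa>1$ and the source is memoryless Gaussian, then for some channel and JSCC scheme no channel code satisfies \eqref{eq:spec}.
\end{itemize}
\end{theorem}

For the Gaussian source, the case $K=1$ with $\PR{D\le x_1}\to1$ is the maximum distortion theorem of \cite{ef}. The Gaussian auxiliary variables and the rates $R_k$ below are those of \cite[Lemma 1]{tds}, where they bound mutual informations for a Gaussian source. We need them for information densities, on the events $\{D\le x_k\}$, and for a source that need not be Gaussian.

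\begin{proof}
(a) A level with $r_k=r_{k-1}$ adds nothing to $\kappa$, and its claim is trivial or follows from the previous level. So assume that the $r_k$ increase strictly.

\emph{Rates.} Let $r'_0=0$ and $r'_k=r_k+3K\delta$ for $k\ge1$, with $\delta>0$ so small that $\kappa$ stays below $1$ for these rates. Put $N_k=x_k/(P-x_k)$, $v_0=1$ and
$$v_k=4^{-r'_k}\Big(1-\sum_{j\le k}N_j\big(4^{r'_j}-4^{r'_{j-1}}\big)\Big).$$
Then $1>v_1>\dots>v_K>0$ and $(N_k+v_k)4^{r'_k}=(N_k+v_{k-1})4^{r'_{k-1}}$. Take $t_k=Pv_k/(1-v_k)$, and define
$$\rho_k(x)=\frac12\log\frac{\cN(t_k)}{x+t_k},\qquad\rho_0(x)=0,\qquad R_k=\rho_k(x_k)-\rho_{k-1}(x_k).$$
Note that $(x_k+t_j)/(P+t_j)=(1-x_k/P)(N_k+v_j)$, and that the right side equals $1$ for $j=0$. So if $\cN(t)$ were $P+t$, then $R_k$ would equal $r'_k-r'_{k-1}$. The sum $R_1+\dots+R_k$ involves $\cN$ only through the term $\frac12\log\cN(t_k)$. By (F2),
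\begin{equation}\label{eq:cum}
R_1+\dots+R_k\ge r'_k .
\end{equation}

\emph{Code.} Use a random tree with $m_k=\lfloor n(R_k-2\delta)\rfloor^+$. Give each leaf a source word, drawn independently from the law of $S$ given that $U_K$ is the label of the leaf. The message selects a leaf, and its source word is fed to the joint scheme. The labels on the true path, the source word and the reproduction then have the law of $(U_1,\dots,U_K,S,\hS)$, where $(U_1,\dots,U_K)-S-\hS$ is a Markov chain.

The decoder computes $\hS$ and descends from the root. If $m_k=0$ it moves to the only child. Otherwise it moves from the label $u'$ to the unique child whose label $u$ satisfies
$$\Lambda_{x_k,k}(u,u',\hS)\ge R_k-\delta ,$$
and stops if there is no unique such child. It outputs the bits of the path it has followed.

\emph{Wrong nodes.} Given the true path and $\hS$, a sibling of the true node at depth $k$ has density $p(\cdot|U_{k-1})$. By \eqref{eq:dens} and Markov's inequality, it passes with probability at most $2^{-n(R_k-\delta)}$. So with probability at least $1-K2^{-n\delta}$ no such sibling passes at any depth, and then there is no error.

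\emph{True nodes.} The noise $U_k-S$ is independent of $(S,\hS)$, so $\|U_k-\hS\|^2/n=D+t_k+o_P(1)$. Together with (F1) this gives
$$i_{x,k}(U_k,\hS)=\rho_k(x)+\frac{\log e}2\cdot\frac{x-D}{x+t_k}+o_P(1).$$
With $t_0=\infty$ we obtain
$$\Lambda_{x_k,k}(U_k,U_{k-1},\hS)=R_k+\frac{\log e}2(x_k-D)\Big(\frac1{x_k+t_k}-\frac1{x_k+t_{k-1}}\Big)+o_P(1).$$
If $D\le x_k$, the middle term is nonnegative at every depth $j\le k$. Outside an event of vanishing probability the decoder then reaches depth $k$, and \eqref{eq:cum} gives $L\ge n(r'_k-2K\delta)-K\ge nr_k$ for large $n$.

\emph{Fixing the tree.} The conditional probability of $\{D\le x_k\}$ given the tree and its source words is an average over the $2^{m_1}$ independent subtrees of the root. Since $m_1\to\infty$ by \eqref{eq:cum}, it differs from $\PR{D\le x_k}$ by $o(1)$ in mean. The conditional probabilities of an error and of $\{D\le x_k,\ L<nr_k\}$ also tend to zero in mean. Choose trees for which the sum of these finitely many quantities tends to zero.

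(b) Here $P=1$. Choose $x'_k\in(x_{k+1},x_k)$, with $x_{K+1}=0$, so close to $x_k$ that $\kappa$ stays above $1$. Put $N_k=x'_k/(1-x'_k)$, $N_{K+1}=0$ and $a_k=N_k-N_{k+1}$. Summation by parts gives $A:=\sum_ka_k4^{r_k}>1+N_1$. Apply Lemma \ref{lem:conv} with $\pi_k=a_k16^{r_k}/\Gamma$, where $\Gamma$ normalizes. It gives
$$\liminf_n\E\,4^{-L/n}\ge\frac{A^2}{\Gamma(1+N_1)}>\frac A\Gamma=\sum_k\pi_k4^{-r_k}.$$
On the other hand $\PR{D\le x_k}\to\pi_k+\dots+\pi_K$. So \eqref{eq:spec} would imply $\limsup_n\E\,4^{-L/n}\le\sum_k\pi_k4^{-r_k}$, a contradiction.
\end{proof}

\subsection{Average distortion}

Let $I(\tau)=\frac12\log(\cN(\tau)/\tau)$. This is the mutual information rate between $S$ and $S+\sqrt\tau Z$, so it is nonnegative and nonincreasing. The next lemma is the usual successive refinement construction \cite{ec}, stated for real sources.

\begin{lemma}\label{lem:src}
Let $\tau_1\ge\dots\ge\tau_K>0$ and $\delta>0$. There is a source code without header such that $\Delta_\ell\le1$ for all $\ell$, and $\Delta_\ell\le\tau_k/(1+\tau_k)+o(1)$ uniformly over $\ell\ge n(I(\tau_k)+\delta)$, for each $k$.
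\end{lemma}
\begin{proof}
See Appendix \ref{app:src}.
\end{proof}

\begin{lemma}[Two bounds on $\Phi_\infty$]\label{lem:two}
\leavevmode
\begin{itemize}
\item[(a)] Let $0<x_1<P$, and let $\tau:[0,x_1]\to(0,\infty)$ be nondecreasing, with
\begin{equation}\label{eq:kraft}
\int_0^{x_1}\Big(\frac{\cN(\tau(x))}{\tau(x)}-1\Big)\frac{P\,dx}{(P-x)^2}<1 .
\end{equation}
Suppose that $\alpha,\beta\ge0$, $\alpha+\beta x_1\ge1$, and $\tau(x)/(1+\tau(x))\le\alpha+\beta x$ on $[0,x_1]$. Then $\Phi_\infty(d)\le\alpha+\beta d$.
\item[(b)] Let $f$ be a probability density on $(0,t]$, and let $d>\int_0^tf(N)\frac N{1+N}dN$. Then
$$\Phi_\infty(d)\ge\frac P{\cN(t)}\Big(\int_0^t\sqrt{f(N)}\,dN\Big)^2 .$$
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $x_k=x_1(1-(k-1)/K)$ for $k\le K+1$, and put $\tau_k=\tau(x_k)$ and $r_k=I(\tau_k)+\delta$ for $k\le K$. Summation by parts gives
$$\kappa=\sum_{k=1}^K(4^{r_k}-1)\int_{x_{k+1}}^{x_k}\frac{P\,dx}{(P-x)^2}.$$
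On the $k$th interval $I(\tau_k)\le I(\tau(x))$, so \eqref{eq:kraft} gives $\kappa<1$ for small $\delta$. Join the codes of Theorem \ref{th:spec} and Lemma \ref{lem:src}, padding or cutting the source string to the length of the message. With $y_0=1$ and $y_k=\tau_k/(1+\tau_k)$,
$$\E\Delta_L\le1-\sum_k(y_{k-1}-y_k)\PR{L\ge nr_k}+o(1)\le1-\sum_k(y_{k-1}-y_k)\PR{D\le x_k}+o(1).$$
Apart from the $o(1)$, the right side is the mean of a function of $D$. This function equals $1$ if $D>x_1$, and otherwise equals $y_k$ for the last $k\le K$ with $D\le x_k$. It is at most $\alpha+\beta(D+x_1/K)$. Let $n\to\infty$ and then $K\to\infty$.

(b) Apply Lemma \ref{lem:conv} with $N_j=t(1-(j-1)/J)$ and $\pi_j=\int_{N_{j+1}}^{N_j}f$. For large $J$ the scheme has $d_{avg}\le d$. By the Cauchy--Schwarz inequality, $\sqrt{\pi_j(N_j-N_{j+1})}\ge\int_{N_{j+1}}^{N_j}\sqrt f$. By (F3), every source code has $\Delta_\ell\ge(1-o(1))P4^{-\ell/n}$ uniformly in $\ell$, the header included. Now use \eqref{eq:sys}.
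\end{proof}

For $0<\nu<1$, let $z=z(\nu)>1$ be the root of
\begin{equation}\label{eq:z}
\nu(1-\nu)(z\ln z-z+1)=1+\nu(z-1).
\end{equation}
The left side minus the right side is strictly convex in $z$, negative at $z=1$, and tends to infinity. So the root is unique and depends continuously on $\nu$.

\begin{theorem}[Layered separation, Gaussian source]\label{th:gauss}
For the memoryless Gaussian source of unit variance and $0<d<1$,
$$\Phi_\infty(d)=\min_{0<\nu<1}\ \frac{1+\nu(z(\nu)-1)}{\nu\,z(\nu)}\,\big(\nu+(1-\nu)d\big).$$
\end{theorem}

\begin{proof}
Put $t=\nu(z-1)$, $\gamma=(1+t)/(\nu z)$ and $\phi(x)=\gamma(\nu+(1-\nu)x)$. Let $F(d)$ be the infimum of $\phi(d)$ over $\nu$. It is concave, hence continuous on $(0,1)$. Under the substitution $x=N/(1+N)$ we have $dN=dx/(1-x)^2$ and $\phi=\gamma(\nu+N)/(1+N)$. Thus $\phi$ increases to $1$ at $N=t$, that is, at $x_0=t/(1+t)$. Moreover,
\begin{equation}\label{eq:int}
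\int_0^t\frac{dN}\phi=\frac{t+(1-\nu)\ln z}\gamma=1+t ,
\end{equation}
where the second equality is a rearrangement of \eqref{eq:z}.

\emph{Upper bound.} Take $x_1<x_0$ and $\tau=\phi/(1-\phi)$. Then $\cN(\tau)/\tau=1/\phi$, and \eqref{eq:int} gives \eqref{eq:kraft}. Apply Lemma \ref{lem:two}(a) with $\beta=\gamma(1-\nu)$ and $\alpha=\gamma\nu+\beta(x_0-x_1)$, and let $x_1\uparrow x_0$. We get $\Phi_\infty(d)\le\phi(d)$ for every $\nu$, so $\Phi_\infty\le F$.

\emph{Lower bound.} Let $f=\phi^{-2}/\Gamma$ be a probability density in the variable $N\in(0,t]$, and let $d_\nu$ be the mean of $N/(1+N)$ under $f$. By \eqref{eq:int}, and since $\phi$ is affine in $x$,
$$\frac1{1+t}\Big(\int_0^t\sqrt f\,dN\Big)^2=\frac{1+t}\Gamma=\int_0^tf\phi\,dN=\phi(d_\nu).$$
So Lemma \ref{lem:two}(b) gives
\begin{equation}\label{eq:low}
\Phi_\infty(d)\ge\phi(d_\nu)\ge F(d_\nu)\qquad\text{for all }d>d_\nu .
\end{equation}

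The number $d_\nu$ is continuous in $\nu$. By \eqref{eq:z}, $z\to\infty$ as $\nu$ tends to $0$ or to $1$. As $\nu\to0$,
$$\frac{1+t}t=(1-\nu)\frac{z\ln z-z+1}{z-1}\to\infty,$$
so $t\to0$ and $d_\nu\to0$. As $\nu\to1$, we have $t\to\infty$, while $f$ varies by at most a factor $\nu^{-2}$ on $(0,t]$, so $d_\nu\to1$. Hence $d_\nu$ takes every value in $(0,1)$. Letting $d_\nu\uparrow d$ in \eqref{eq:low} gives $\Phi_\infty\ge F$. Letting $d\downarrow d_\nu$ instead gives $\phi(d_\nu)=F(d_\nu)$, so the infimum is attained.
\end{proof}

For example, a channel that delivers the Gaussian source with average distortion $0.01$ guarantees about $0.138$ with a single rate and about $0.049$ with layers. Neither value can be improved.

\begin{theorem}[Layered separation, ergodic source]\label{th:erg}
For every real source,
$$\lim_{d\to0}\frac{\Phi_\infty(d)}{d\ln(1/d)}=1 .$$
\end{theorem}

\begin{proof}
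Fix $0<\eta<1$. By (F2) there is $t>0$ with $\cN(t)\le(1+\eta)P$.

For the upper bound take $\alpha=d$, $\beta=(1+2\eta)\ln(1/d)$, $x_1=1/\beta$ and $\tau(x)=\min\{t,\alpha+\beta x\}$. Since $1/\tau\le1/t+1/(\alpha+\beta x)$, the integral in \eqref{eq:kraft} is at most
$$(1+\eta)\frac{P^2}{(P-x_1)^2}\cdot\frac{1/t+\ln(1+1/d)}\beta\longrightarrow\frac{1+\eta}{1+2\eta}<1\qquad(d\to0).$$
Lemma \ref{lem:two}(a) gives $\Phi_\infty(d)\le d+(1+2\eta)d\ln(1/d)$ for small $d$.

For the lower bound let $a=(1-\eta)d/\ln(1/d)$, $A=a(t+a)/t$, and $f(N)=A/(N+a)^2$ on $(0,t]$. This is a probability density. Put $\ell=\ln(1+t/a)$, so that $\ell\sim\ln(1/d)$. The mean of $N$ is at most $A\ell\sim(1-\eta)d$, and $\int\sqrt f=\sqrt A\,\ell$. For small $d$, Lemma \ref{lem:two}(b) gives
$$\Phi_\infty(d)\ge\frac{A\ell^2}{1+\eta}\sim\frac{1-\eta}{1+\eta}\,d\ln(1/d).$$
Let $\eta\to0$.
\end{proof}

\section{Further Research}
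Several questions remain.
\begin{itemize}
\item Discrete sources: determine $\Phi_\infty$ for a discrete memoryless source. Theorem \ref{th:tight} settles only $\Phi_1$.
\item Finitely many layers: find the exact worst case when the channel code has a prescribed number of layers.
\item Other interfaces: the receiver could decode an arbitrary subset of the messages, with a multiple description source code. Our layered converses do not cover this.
\item Multiple access: find the analogue of $\Psi$ for independent sources.
\end{itemize}

\appendices

\section{Proof of Theorem \ref{th:tight}(b)}\label{app:hash}

Let $S$ be uniform on $\mathbb F_2^n$. A reproduction is a nonempty set $A\subset\mathbb F_2^n$, and $d_n(s,A)=\frac1n\log|A|$ if $s\in A$, while $d_n(s,A)=1$ otherwise. For $x<1$, every sphere of radius $x$ has probability at most $2^{-n(1-x)}$. Describing $\lceil n(1-x)\rceil$ coordinates achieves distortion $x$. So $R(x)=1-x$ and the source is SPO.

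Let $b=\lceil\sqrt n\rceil$. With $\ell$ bits and a header of $k$ bits, the distortion is at most $1-(\ell+k+b)/n$ with probability at most $2^{-b}$. Hence, uniformly in $\ell$,
\begin{equation}\label{eq:hs}
\Delta_\ell\ge1-\min\{\ell,n\}/n-o(1).
\end{equation}

Take $y=\Psi(d)$ and $T$ as in \eqref{eq:T}. The channel has input $x\in\mathbb F_2^n$. It draws $r=\lfloor n(1-T)\rfloor$ and a uniform $r\times n$ binary matrix $G$, and outputs $(G,Gx)$. The joint scheme sends $S$ and reproduces the coset $\{s:Gs=GS\}$, with distortion $1-\operatorname{rank}(G)/n$. The left kernel of $G$ has mean size at most $2$, so $\E(r-\operatorname{rank}G)\le1$. Thus $d_{avg}\le\E T=d$.

Now take any channel code. Let $p_X$ be its input law and $\iota(x)=-\log p_X(x)$. Write $B^\ell$ for the first $\ell$ bits of the message.

First, $\PR{L>\iota(X)+b}\le2^{-b}$. Indeed, let $\ell$ be the least integer above $\iota(x)+b$. Given $X=x$, the output of the decoder is independent of $B$. Therefore
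$$\PR{X=x,\ L\ge\ell}\le\max_w\PR{X=x,\ B^\ell=w}\le2^{-\ell}\le2^{-b}p_X(x),$$
and we sum over $x$.

Second, $\PR{L\ge b,\ \iota(X)\ge r+2b}\le2^{-b}+2^{-b/2}$. We may assume $m\ge b$ and condition on $r$. For $w\in\{0,1\}^b$ let
$$\mu_w(x)=\PR{X=x\mid B^b=w}\,1\{\iota(x)\ge r+2b\}\le2^{-r-b},$$
and let $|\mu_w|\le1$ be its mass. Two distinct inputs collide under $G$ with probability $2^{-r}$. The second moment argument of the leftover hash lemma \cite{ill} gives
$$\E_G\sum_{v\in\mathbb F_2^r}\Big|\mu_w\{x:Gx=v\}-|\mu_w|2^{-r}\Big|\le\Big(2^r\sum_x\mu_w(x)^2\Big)^{1/2}\le2^{-b/2}.$$
So the $\mu_w$-probability that the decoded string begins with $w$ is at most $2^{-b/2}$ plus the probability of the same event for a uniform $v$. The latter probabilities sum to at most $1$ over $w$. Averaging over $w$ proves the claim.

Hence $L\le b+\iota(X)1\{r>\iota(X)-2b\}$ with probability $1-o(1)$. The variable $r$ is independent of $X$, and $u\PR{r\ge u}\le n(1-y)$ for all $u\ge0$ by \eqref{eq:T}. It follows that $\E\min\{L,n\}\le n(1-y)+o(n)$. With \eqref{eq:hs} and \eqref{eq:sys} we get $\Phi_\infty(d)\ge y$. Theorem \ref{th:gen} gives the reverse inequality.\hfill$\square$

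\section{Proof of Lemma \ref{lem:conv}}\label{app:conv}

The last step below is the entropy power argument of Bergmans \cite{berg}. Each state may succeed with only a small probability, so a strong converse is needed before it. Strong converses for Gaussian broadcast channels were obtained from the Poincar\'e inequality in \cite{ft} and from smoothing in \cite{lvv}. We use these ideas, with a gradient bound of the type of Wang's Harnack inequality \cite{wang}.

\subsection{The channel}
Let $c_n(x)=\E[-\frac1n\log p_{N_1}(x+\sqrt{N_1}Z)]$. By (F1), $c_n(S)$ converges in $L^1$ to $h_1=\frac12\log(2\pi e\cN(N_1))$. So there are $\eta_n\to0$ and finite sets $\mathcal X_n\subset\{x:c_n(x)\le h_1+\eta_n\}$ such that $S$ is within Euclidean distance $1$ of $\mathcal X_n$ with probability tending to one. For every random $X$ in $\mathcal X_n$, nonnegativity of the divergence gives
\begin{equation}\label{eq:cost}
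h(X+\sqrt{N_1}Z)\le n\,\E c_n(X)\le n(h_1+\eta_n).
\end{equation}

On input $x\in\mathcal X_n$, the channel draws $N$ and outputs the point nearest to $(x+\sqrt NZ)/(1+N)$ in a fixed finite $1$-net of the reproduction ball. The scheme sends the input nearest to $S$ and reproduces the channel output. Then $D=N/(1+N)+o_P(1)$, and the means converge by uniform integrability.

\subsection{Reduction to fixed rates}
Fix a sequence of channel codes, and put $a_j=N_j-N_{j+1}$. Send the same message through all $J$ states, with independent noises, and let $L_j$ be the value of $L$ in state $j$. We claim that for every $\eta>0$,
\begin{equation}\label{eq:claim}
\PR{\textstyle\sum_ja_j4^{L_j/n}>\cN(N_1)+\eta}\to0 .
\end{equation}
Outside this event, the Cauchy--Schwarz inequality gives
$$\sum_j\pi_j4^{-L_j/n}\ge\frac{(\sum_j\sqrt{\pi_ja_j})^2}{\cN(N_1)+\eta}.$$
So \eqref{eq:claim} implies the lemma.

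Suppose that \eqref{eq:claim} fails. Cap the numbers $L_j/n$ at a large constant and round them down to a fine grid. Only finitely many vectors result. Hence there are $r_1,\dots,r_J\ge0$ and $\theta>0$ such that, along a subsequence,
\begin{equation}\label{eq:viol}
\sum_ja_j4^{r_j}>\cN(N_1),\qquad\PR{L_j\ge nr_j\text{ for all }j}\ge2\theta .
\end{equation}
Call a message good if the last event has conditional probability at least $\theta$ given that message. At least a fraction $\theta$ of the messages are good. From now on the message is uniform over the good ones, $X$ is its codeword, and $M_j$ is its prefix of length $\lceil nr_j\rceil$. No value of $M_j$ has probability above $2^{-\lceil nr_j\rceil}/\theta$, so $H(M_j)=nr_j+O(1)$.

\subsection{Strong converse}
Fix $0<\epsilon<N_J$, and let $V_j=X+\sqrt{N_j-\epsilon}\,Z$. We show that
\begin{equation}\label{eq:fano}
H(M_j|V_j)=O(1).
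\end{equation}
In state $j$ the decoded string is a function of $X+\sqrt{N_j}Z$. For a string $w$ of length $\lceil nr_j\rceil$, let $A_w\subset\mathbb R^n$ be the set on which the decoded string begins with $w$. Put $F_w(v)=\PR{v+\sqrt\epsilon Z\in A_w}$. The sets $A_w$ are disjoint, so $\sum_wF_w\le1$, and
$$H(M_j|V_j)\le\E[-\log F_{M_j}(V_j)].$$

Condition on a good message with prefix $w$. Then $\E F_w(V_j)\ge\theta$. In particular $A_w$ has positive measure, and $F_w$ is smooth and positive. For any event $A$, Jensen's inequality gives $e^{u\cdot\E[Z|A]}\le e^{\|u\|^2/2}/\Pr A$. Choosing $u=\E[Z|A]$ yields $\|\E[Z|A]\|^2\le2\ln(1/\Pr A)$. Since
$$\nabla\ln F_w(v)=\epsilon^{-1/2}\,\E\big[Z\,\big|\,v+\sqrt\epsilon Z\in A_w\big],$$
the function $\varphi=\sqrt{1-\ln F_w}$ satisfies $\|\nabla\varphi\|^2\le1/2\epsilon$. The Gaussian Poincar\'e inequality, $\operatorname{Var}f(Z)\le\E\|\nabla f(Z)\|^2$, gives $\operatorname{Var}\varphi(V_j)\le N_1/2\epsilon$.

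With probability at least $\theta/2$ we have $F_w(V_j)\ge\theta/2$, that is, $\varphi(V_j)\le\sqrt{1+\ln(2/\theta)}$. By Chebyshev's inequality,
$$\E\varphi(V_j)\le\sqrt{1+\ln(2/\theta)}+\sqrt{N_1/(\epsilon\theta)}.$$
So $\E\varphi(V_j)^2$ is bounded by a constant that depends on neither $n$ nor the message. This proves \eqref{eq:fano}.

For $i<j$, $V_i$ is a degraded version of $V_j$, so also $H(M_i|V_j)=O(1)$. We may therefore replace $r_j$ by $\max_{i\le j}r_i$. This preserves \eqref{eq:fano}, the estimate of $H(M_j)$, and the first inequality in \eqref{eq:viol}. So assume $0=r_0\le r_1\le\dots\le r_J$, and let $M_0$ be empty.

\subsection{Entropy powers}
Let $e_{i,j}=4^{h(V_j|M_i)/n}/(2\pi e)$. By \eqref{eq:fano},
$$h(V_j|M_{j-1})-h(V_j|M_j)=I(M_j;V_j|M_{j-1})\ge n(r_j-r_{j-1})-O(1),$$
so $4^{r_{j-1}}e_{j-1,j}\ge(1-o(1))4^{r_j}e_{j,j}$. The conditional entropy power inequality gives $e_{j,j}\ge e_{j,j+1}+a_j$ for $j<J$. Conditioning on $X$ gives $e_{J,J}\ge a_J-\epsilon$. Chaining these inequalities and using \eqref{eq:cost},
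$$\cN(N_1)+o(1)\ge e_{0,1}\ge(1-o(1))\Big(\sum_ja_j4^{r_j}-\epsilon4^{r_J}\Big).$$
For small $\epsilon$ this contradicts \eqref{eq:viol}.\hfill$\square$

\section{Proof of Lemma \ref{lem:src}}\label{app:src}

Delete repeated values and take $t_k=\tau_k$. Put $I_0=0$, $I_k=I(\tau_k)$ and $\delta'=\delta/4K$. Use a random tree with $m_k=\lceil n(I_k-I_{k-1}+2\delta')\rceil$. For large $n$, the first $k$ levels take at most $n(I_k+\delta)$ bits.

Given $S=s$, the encoder descends the tree. At a node with label $u'$ it selects a child by Lemma \ref{lem:rej}, with $\lambda=2^{n(I_k-I_{k-1}+\delta')}$ and with the law of $U_k$ given $(U_{k-1},S)=(u',s)$ as the target. On failure it takes the first child. The selected label is within total variation $1-a+\exp(-a2^{n\delta'})$ of the target, where $a=a(u',s)$ is as in that lemma.

By \eqref{eq:dens}, the density ratio is $2^{n\Lambda_{0,k}}$. By (F1), $\Lambda_{0,k}(U_k,U_{k-1},S)\to I_k-I_{k-1}$ in probability. Hence $a(U_{k-1},S)\to1$ in probability. Summing over the levels, the joint law of $S$ and the selected labels is within total variation $o(1)$ of the law of $(S,U_1,\dots,U_K)$.

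Let $k$ be the deepest level completely described by the bits that the decoder has. It outputs the projection of $u_k/(1+\tau_k)$ onto the reproduction ball, where $u_k$ is the label at that level, and it outputs $0$ if $k=0$. Under the target law the projection is inactive with probability tending to one, and
$$\frac1n\Big\|S-\frac{U_k}{1+\tau_k}\Big\|^2\to\frac{\tau_k}{1+\tau_k}\quad\text{in probability}.$$
The same limit therefore holds for the code, and it holds in $L^1$ by uniform integrability. Fix the tree and the randomness of the encoder so that the sum of the $K$ mean absolute deviations tends to zero. Since $\tau_k/(1+\tau_k)$ is less than one and decreases with $k$, the lemma follows for large $n$.\hfill$\square$

\end{document}
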